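# Laplacian spectra of irregular random networks with minimum degree at least three: How close to the edge is each low eigenvalue?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lowest Laplacian eigenvalues of the configuration model with $N$ vertices and fixed minimum degree $q\ge3$. We assume only that the fraction of half-edges attached to vertices of degree $q$ stays away from $0$ and $1$. Let $\lambda_c=q-2\sqrt{q-1}$ and $\beta=\pi(q-1)^{1/4}\ln(q-1)$. We prove that, with probability tending to one,
$$\lambda_j=\lambda_c+\frac{\beta^2}{[\ln\ln(N/j)+O(1)]^2}$$
simultaneously for all $2\le j\le cN$, where $c>0$ is a constant. Thus a double-exponential Lifshitz law holds in a finite network down to its last nonzero eigenvalue, and the spectral gap is strictly larger than $\lambda_c$. The same law holds for $q$ times the normalized Laplacian. As consequences we obtain the tail of the integrated spectral density of the infinite network and the decay of the random walk autocorrelator of a finite network at all large times.

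## I. Introduction

The lowest eigenvalues of the Laplacian govern the late stage of diffusion on a network. In an infinite network the relevant object is the spectral density near its lower edge. In a finite one it is the individual eigenvalues, above all the spectral gap $\lambda_2$. The density does not determine these, since it is blind to any $o(N)$ eigenvalues.

Samukhin, Dorogovtsev and Mendes [1] studied infinite uncorrelated networks whose degree distribution has a finite second moment. For minimum degree $q\ge3$ they located the edge at $\lambda_c$. A nonrigorous saddle-point analysis gave them a density with leading behavior $\exp[-d\,e^{\beta/\sqrt{\lambda-\lambda_c}}]$, where $d$ is an undetermined constant. Extrapolating to finite $N$, they estimated that $\lambda_2-\lambda_c$ is of order $(\ln\ln N)^{-2}$. They also expected a few eigenvalues inside $(0,\lambda_c)$, and they left the final stage of relaxation as an open problem.

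The rigorous work known to us falls into two groups. The first concerns spectral tails. For Erdős–Rényi graphs, where the edge is zero, the exponent predicted by Bray and Rodgers [2] is the subject of Refs. [3,4]. Double-exponential tails of random operators on a regular tree were studied in Refs. [5,6]. The closest result is due to An and Pan [7], who treat the walk killed outside a percolation cluster of a regular tree. They obtain the sharp constant in the inner exponent, up to a factor $1+o(1)$.

The second group concerns the gap. For random regular graphs $\lambda_2\to\lambda_c$ [8,9], and $\lambda_2$ falls on either side of $\lambda_c$ with positive limiting probability [10]. For irregular configuration models, Louvaris, Wise and Yehuda [11] studied the nonbacktracking spectral radius. Dogon and Maor [12] showed that Friedman's bound, written with the mean degree, can fail.

Here we prove one law that contains both the tail and the gap. Table I compares it with Ref. [1].

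**Table I.** Results for $q\ge3$ under condition (1) below. $F$ is the integrated spectral density. Statements about finite networks hold with probability tending to one.

| | Predicted in Ref. [1] | Proved here |
|---|---|---|
| Tail | double exponential, finite second moment | $-\ln F\asymp e^{\beta/\sqrt{\lambda-\lambda_c}}$, finite mean |
| $\lambda_2-\lambda_c$ | order $(\ln\ln N)^{-2}$ | $\beta^2/[\ln\ln N+O(1)]^2$ |
| $\lambda_j-\lambda_c$, $2\le j\le cN$ | not considered | $\beta^2/[\ln\ln(N/j)+O(1)]^2$ |
| Eigenvalues in $(0,\lambda_c)$ | a few | none |
| $z$ in the autocorrelator decay $e^{-\lambda_ct-\beta^2t/z^2}$ | $\ln t+O(1)$, for $t\ll\ln N$ | $\min(\ln t-3\ln\ln t,\ln\ln N)+O(1)$, all large $t$ |

The scale is easy to explain. A regular subtree of depth $R$ produces an eigenvalue about $\pi^2\sqrt{q-1}/R^2$ above $\lambda_c$, and its probability is exponentially small in $(q-1)^R$. The difficulty is to show that nothing else produces even one lower nontrivial eigenvalue. We exclude other localized states by a convexity property of the recursion on trees. We exclude extended states by exposing many short random paths. These carry the repulsion of the higher-degree vertices to almost all other vertices.

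Section II states the results, and Sec. III reduces them to three estimates. Section IV treats regular subtrees and Sec. V the bulk of the network. In Sec. VI we derive the integrated density and the autocorrelator, and in Sec. VII we discuss what remains open. Two technical proofs are given in the Appendices.

## II. Formulation of the problem

Fix an integer $q\ge3$ and $\kappa\in(0,1/2]$, and put
$$k=q-1,\qquad\lambda_c=q-2\sqrt k,\qquad\beta=\pi k^{1/4}\ln k .$$
For each $N$ take degrees $d_1,\dots,d_N\ge q$ with even sum $M$. The network $G$ is the multigraph obtained by matching the $M$ half-edges uniformly at random. We call a vertex *regular* if its degree is $q$, and a *defect* otherwise. Our assumption is that the fraction $p$ of half-edges at regular vertices satisfies
$$\kappa\le p\le1-\kappa.\tag{1}$$

Let $A$ be the adjacency matrix, in which a loop counts twice, and let $D$ be the diagonal matrix of degrees. Denote by $0=\lambda_1\le\lambda_2\le\cdots$ the eigenvalues of $L=D-A$, and by $0=\nu_1\le\nu_2\le\cdots$ those of $q(1-D^{-1}A)$.

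All constants, including those in $O(\cdot)$, depend only on $q$ and $\kappa$. The positive constants $c,C$ may change from line to line. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

**Theorem 1.** *Assume (1). There is a constant $C$ such that w.h.p., for all $2\le j\le N/C$, we have $\lambda_c<\nu_j\le\lambda_j$ and*
$$\left|\frac{\beta}{\sqrt{\xi-\lambda_c}}-\ln\ln\frac Nj\right|\le C\qquad\text{for }\xi=\nu_j\text{ and }\xi=\lambda_j .$$

The autocorrelator of the walk that hops along each edge at unit rate is $\bar p_N(t)=N^{-1}\operatorname{tr}e^{-tL}$.

**Corollary 2.** *Assume (1). There is a constant $t_0$ such that w.h.p., for all $t\ge t_0$,*
$$\bar p_N(t)-\frac1N=\exp\left[-\lambda_ct-\frac{\beta^2t}{(z+O(1))^2}\right],\qquad z=\min(\ln t-3\ln\ln t,\ \ln\ln N).$$

The infinite network with degree distribution $\Pi$, of mean $\bar q$, is a random tree with independent degrees. The root degree has law $\Pi$, and all other degrees have law $d\,\Pi(d)/\bar q$. Its averaged return probability is $\bar p(t)=\int e^{-\lambda t}dF(\lambda)$, where $F$ is the integrated spectral density.

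**Corollary 3.** *Let $\Pi$ have finite mean and minimum degree $q\ge3$, with $0<\Pi(q)<1$. Then $F(\lambda_c)=0$. For small $\lambda-\lambda_c>0$ and large $t$, with constants depending on $\Pi$,*
$$c\,e^{\beta/\sqrt{\lambda-\lambda_c}}\le-\ln F(\lambda)\le C\,e^{\beta/\sqrt{\lambda-\lambda_c}},$$
$$-\ln\bar p(t)=\lambda_ct+\frac{\beta^2t}{(\ln t-3\ln\ln t+O(1))^2}.$$

If $\sum_xd_x^2=O(N)$, then $G$ is simple with probability bounded away from zero [13]. In that case Theorem 1 and Corollary 2 also hold for the uniform simple graph with these degrees.

## III. Main inequalities

### A. Counting eigenvalues

Put $\Lambda(R)=q-2\sqrt k\cos(\pi/R)$. This decreases to $\lambda_c$, and
$$\frac{\beta}{\sqrt{\Lambda(R)-\lambda_c}}=R\ln k+O(1/R),\qquad\Lambda(R-1)-\Lambda(R)\asymp R^{-3}.\tag{2}$$
We shall prove that, for some constant $R_0$, w.h.p. all integers $R\ge R_0$ satisfy
$$\#\{j:\lambda_j\le\Lambda(R)\}\ge\lfloor Ne^{-Ck^R}\rfloor,\tag{3}$$
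$$\#\{j:\nu_j\le\Lambda(R)\}\le1+Ne^{-ck^R}.\tag{4}$$

For a real function $f$ on the vertices write
$$\mathcal E(f)=\langle f,Lf\rangle=\sum_{\text{edges }xy}(f_x-f_y)^2,\qquad\|f\|_*^2=\sum_x\frac{d_x}qf_x^2\ge\|f\|^2 .$$
The $\lambda_j$ and $\nu_j$ are the min–max values of $\mathcal E(f)/\|f\|^2$ and $\mathcal E(f)/\|f\|_*^2$, respectively. Hence $\nu_j\le\lambda_j$.

Theorem 1 follows from (3) and (4). Given $j\ge2$ with $N/j$ large, let $R_-$ be the largest integer with $Ck^{R_-}\le\ln(N/j)$. Let $R_+$ be the least integer with $ck^{R_+}>\ln(2N/j)$. Then
$$\Lambda(R_+)<\nu_j\le\lambda_j\le\Lambda(R_-).$$
Both $R_\pm\ln k$ equal $\ln\ln(N/j)+O(1)$, and (2) gives the theorem.

Inequality (3) is proved in Sec. IV A. The rest of this section concerns (4).

### B. Removal of hubs

Split each vertex of degree above $\Delta=2q+1$ into vertices with degrees in $[q+1,\Delta]$, by a fixed partition of its half-edges. The result is a configuration model with the same $M$ and $p$. Its number of vertices lies between $N$ and $M/q\le N/\kappa$.

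A function on $G$ lifts to the new network with $\mathcal E$ and $\|\cdot\|_*$ unchanged. By min–max, splitting can only lower each $\nu_j$. The factor $1/\kappa$ is absorbed in (4) by changing $c$ and $R_0$. So, in proving (4) and in the three propositions below, **we assume that all degrees are at most $\Delta$**.

### C. Three estimates

A *pseudoforest* is a multigraph with at most one cycle in each component. Loops and double edges count as cycles. Throughout, $N$ is large.

**Proposition 4.** *For every sufficiently large integer $R$ there is a random vertex set $\mathcal D_R$, with $\mathbb E|\mathcal D_R|\le Ne^{-ck^R}$, such that*
$$\mathcal E(f)\ge\Lambda(R)\|f\|_*^2$$
*whenever $f$ vanishes on $\mathcal D_R$ and the support of $f$ induces a pseudoforest.*

**Proposition 5.** *For every sufficiently large integer $r$ with $k^r\le\sqrt{\ln N}$ there is a random vertex set $\mathcal B_r$, with $\mathbb E|\mathcal B_r|\le Ne^{-ck^r}$, such that, with probability at least $1-N^{-1/6}$,*
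$$\mathcal E(f)\ge(\lambda_c+r^{-5}k^{-r})\|f\|_*^2$$
*for all $f$ that vanish on $\mathcal B_r$ and satisfy $\sum_xd_xf_x=0$.*

**Proposition 6.** *For every sufficiently large $s$, the following holds with probability $1-O(N^{-1/2})$. Every vertex set $Y$ with $|Y|\le Ne^{-s}$ carries a function $\phi:Y\to[0,\pi/2]$ that changes by at most $C/s$ along edges inside $Y$, and for which both $\{\phi>0\}$ and $\{\phi<\pi/2\}$ induce pseudoforests.*

These are proved in Sec. IV B, Sec. V and Appendix B, respectively.

### D. Proof of inequality (4)

We use the IMS localization formula [14]. For any real function $\psi$, expanding the squares gives
$$\mathcal E(f\sin\psi)+\mathcal E(f\cos\psi)-\mathcal E(f)=\sum_{\text{edges }xy}f_xf_y\,[2-2\cos(\psi_x-\psi_y)].\tag{5}$$
If $\psi$ changes by at most $\eta$ along edges inside the support of $f$, the right side is at most $q\eta^2\|f\|_*^2$.

Let $R_0\le R\le R_N=\lceil2\log_k\ln N\rceil$, and set
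$$r=\lceil\tfrac74\log_kR\rceil,\qquad s=\lceil R^{8/5}\rceil,\qquad Y=\{x:\operatorname{dist}(x,\mathcal B_r)<s\}.$$
Then $\mathbb E|Y|\le N\Delta^se^{-cR^{7/4}}$. By Markov's inequality, outside an event of probability $2e^{-R}+2N^{-1/6}$ the conclusions of Propositions 5 and 6 hold, and
$$|Y|\le Ne^{-s},\qquad|\mathcal D_{R-1}|\le Ne^{-2c_1k^R},$$
where $c_1>0$ is a constant.

Take $\phi$ from Proposition 6 and let $\psi_x=\frac\pi2\min(1,\operatorname{dist}(x,\mathcal B_r)/s)$. Decompose $f$ into
$$f^{(0)}=f\sin\psi,\qquad f^{(1)}=f\cos\psi\sin\phi,\qquad f^{(2)}=f\cos\psi\cos\phi .$$
The first function vanishes on $\mathcal B_r$. The other two are supported on pseudoforests inside $Y$. The three squared norms add up to $\|f\|_*^2$.

Suppose that $f\ne0$ vanishes on $\mathcal D_{R-1}$ and that $\sum_xd_xf^{(0)}_x=0$. For large $R_0$ we have $\lambda_c+r^{-5}k^{-r}\ge\Lambda(R-1)$. Propositions 4 and 5, and two applications of (5), then give
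$$\mathcal E(f)\ge[\Lambda(R-1)-CR^{-16/5}]\,\|f\|_*^2>\Lambda(R)\|f\|_*^2 ,$$
where the last step uses (2). We imposed at most $1+|\mathcal D_{R-1}|$ linear conditions. Therefore the number $\mathcal N(R)$ of eigenvalues $\nu_j\le\Lambda(R)$ obeys
$$\mathbb P\big(\mathcal N(R)>1+Ne^{-2c_1k^R}\big)\le2e^{-R}+2N^{-1/6}.\tag{6}$$

For fixed $R$ we improve this by concentration. Switching two edges changes $A$ by a matrix of rank at most four, so it changes $\mathcal N(R)$ by at most four. Azuma's inequality for random matchings [15, Theorem 2.19] gives
$$\mathbb P\big(|\mathcal N(R)-\mathbb E\mathcal N(R)|\ge u\big)\le2e^{-cu^2/M}.$$
Together with (6), this shows that w.h.p.
$$\mathcal N(R)\le1+Ne^{-2c_1k^R}+N^{2/3}\le1+Ne^{-c_1k^R}.$$

Use this for $R\le R_1$ and use (6) for $R_1<R\le R_N$. The probability that (4) fails with $c=c_1$ for some $R\le R_N$ is at most $2\sum_{R>R_1}e^{-R}+o(1)$. Since $R_1$ is arbitrary, it tends to zero. Finally, (4) at $R_N$ gives $\mathcal N(R_N)=1$, which covers all larger $R$. ∎

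## IV. Contribution of regular subtrees

In this section $\theta=\pi/R$.

### A. Proof of inequality (3)

Here the degrees need not be bounded. Suppose that $G$ contains a complete $k$-ary tree of regular vertices with levels $1,\dots,R-1$. Take the standard radial test function, $f=k^{-i/2}\sin(i\theta)$ on level $i$ and zero off the tree. It is an adjacency eigenvector of the tree with eigenvalue $2\sqrt k\cos\theta$. As $f\ge0$, extra edges within the tree can only increase $\langle f,Af\rangle$. Thus $\mathcal E(f)\le\Lambda(R)\|f\|^2$, and $j$ disjoint, mutually nonadjacent such trees give $\lambda_j\le\Lambda(R)$.

There are at least $\kappa N$ regular vertices. Make $\lfloor\kappa N/(2k^R)\rfloor$ successive attempts to grow such a tree from an untouched regular vertex. In each attempt reveal one edge at a time, and give up when an edge does not lead to an untouched regular vertex.

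An attempt touches at most $k^R$ vertices, so at least half of the regular vertices always remain untouched. Given the past, each attempt therefore succeeds with probability at least $(\kappa/2)^{k^R}$. The successful trees are disjoint, and each is adjacent to at most $qk^R$ others. A fraction at least $1/(qk^R+1)$ of them can be chosen mutually nonadjacent.

By Chernoff's bound there is a constant $C_1$ such that, if $e^{C_1k^R}\le\sqrt N$, we obtain at least $Ne^{-C_1k^R}$ such trees with probability $1-e^{-c\sqrt N}$ or more. A union bound gives (3) for these $R$. With $C=2C_1$, inequality (3) is trivial for the remaining $R$. ∎

### B. Proof of Proposition 4

**The set $\mathcal D_R$.** Fix an integer $h$ with $q2^k(1-\kappa)^h\le1/e$. In the infinite rooted $k$-ary tree, take a subtree with $n$ vertices that contains the root. Add all descendants of these vertices within $h$ generations. This adds at least $hn$ vertices, because the subtree has $(k-1)n+1$ children outside it. A copy of the resulting tree in $G$, not necessarily induced and made of regular vertices, is called an *$n$-trap*.

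To bound the probability that $x$ is the root of an $n$-trap, choose the unused half-edge at $x$ and one of at most $2^{kn}$ subtrees. Order children by their half-edges. The half-edges to be matched are then determined one after another, and each must be matched to a regular vertex. After $i$ successes this has probability at most $(pM-2i-1)/(M-2i-1)\le p$. Hence
$$\mathbb P(x\text{ is the root of an }n\text{-trap})\le q2^{kn}(1-\kappa)^{hn}\le e^{-n}.$$
Let $\mathcal D_R$ be the set of roots of $n$-traps with $n=k^{R-2\tau_0-2}$, where the integer constant $\tau_0$ is chosen below. Then $\mathbb E|\mathcal D_R|\le Ne^{-ck^R}$.

**The recursion.** Orient the pseudoforest induced by the support of $f$ from parents to children. Root each tree component at a leaf, or at its only vertex. In each other component, orient the cycle cyclically and all remaining edges away from it. Every vertex $x$ then has at most one parent and at most $d_x-1$ children.

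For a child $y$ of $x$ and any $u_y>0$,
$$\frac2{\sqrt k}f_xf_y\le\frac{u_y}kf_x^2+\frac1{u_y}f_y^2 .$$
Also,
$$\frac{\mathcal E(f)-\Lambda(R)\|f\|_*^2}{\sqrt k}=\sum_x\frac{2d_x\cos\theta}qf_x^2-\frac2{\sqrt k}\sum_{\text{edges }xy}f_xf_y .$$
It therefore suffices to find positive numbers $u_x$ on the support such that
$$\frac1{u_x}+\frac1k\sum_{y\text{ child of }x}u_y\le\frac{2d_x}q\cos\theta.\tag{7}$$

Off the cycles, define $u_x$ by equality in (7), starting from the vertices without children. We claim that all these values lie in $(0,1+\delta]$, where $\delta\le1/10$ is a small constant and $R$ is large in terms of $\delta$.

Call a vertex *full* if it is regular and has $k$ children. Call it *pure* if it and all its descendants within $h$ generations are full. Suppose that the claim holds for all strict descendants of $x$.

If $x$ is not full, then
$$1/u_x\ge1+\min(1/k,\ 2/q-1/k)-O(\delta+\theta^2),$$
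and $2/q>1/k$ because $q\ge3$. If $x$ is full, then $1/u_x\ge2\cos\theta-1-\delta>0$. If in addition some child has $u_y\le1-a'$, then $1/u_x\ge1+a'/k-O(\delta+\theta^2)$. Applying the last bound at most $h$ times, we find a constant $a\in(0,1)$ such that, for all small $\delta$ and $\theta$,
$$0<u_x\le1-a\quad\text{if }x\text{ is not pure}.\tag{8}$$

**Convexity.** The function
$$v(\tau)=\frac{\sin\tau\theta}{\sin(\tau+1)\theta},\qquad0\le\tau<R-1,$$
increases from $0$ to $\infty$. It satisfies
$$v'=\frac\theta{\sin\theta}(1-2v\cos\theta+v^2),\qquad v(\tau+1)=\frac1{2\cos\theta-v(\tau)}\quad\text{if }v(\tau)<2\cos\theta .$$
Define an increasing function $I$ by $I(v(\tau))=k^\tau$. Differentiating twice shows that $I''(u)$ has the sign of
$$\ln k-\frac{2\theta}{\sin\theta}(u-\cos\theta).$$
So $I$ is convex on $[0,1+\delta]$ for large $R$.

Let $x$ be full, with the values of its children in this interval and with mean $\bar u$. Then $u_x=1/(2\cos\theta-\bar u)$, and therefore
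$$I(u_x)=kI(\bar u)\le\sum_{y\text{ child of }x}I(u_y).\tag{9}$$

Choose $\tau_0$ with $\tau_0/(\tau_0+1)>\max(1-a,\,1/(1+\delta))$. We have $v(\tau_0)\to\tau_0/(\tau_0+1)$ as $R\to\infty$, and $v(R-1-\tau_0)=1/v(\tau_0)$. Hence, for large $R$,
$$I(1-a)\le k^{\tau_0},\qquad I(1+\delta)\ge k^{R-1-\tau_0}.$$

Suppose that the claim first fails at $x$. Then $u_x>1+\delta$, and $x$ is pure by (8). Let $\mathcal C$ consist of $x$ and the pure descendants joined to it through pure vertices. Iterate (9) over $\mathcal C$ and apply (8) to the children outside $\mathcal C$. This gives
$$k^{R-1-\tau_0}\le I(u_x)\le k|\mathcal C|\,k^{\tau_0}.$$
So $|\mathcal C|\ge n$, and any $n$-vertex subtree of $\mathcal C$ containing $x$ generates an $n$-trap. This contradicts $x\notin\mathcal D_R$ and proves the claim.

**Cycles.** On the cycles put $u_x=1+2\delta$. At a regular cycle vertex the left side of (7) is at most
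$$\frac1{1+2\delta}+1+\delta+\frac\delta k\le2-\frac\delta2+4\delta^2<2,$$
so (7) holds for large $R$. At a defect it holds for small $\delta$ and $\theta$, since $1+(d_x-1)/k<2d_x/q$. ∎

## V. Contribution of the bulk

We now prove Proposition 5. The input from random matrix theory is the following lemma, proved in Appendix A. It is an analogue, for matchings and without stochasticity, of a theorem of Bordenave, Qiu and Zhang [16].

**Lemma 7.** *Fix $\varrho\in(0,1)$ and let $M$ be large and even. Partition $M$ half-edges into blocks of size at most $\ln M$. Let $T$ be a deterministic real symmetric block-diagonal matrix with zero diagonal, such that*
$$\max_{e,f}|T_{ef}|\le\varrho,\qquad\sum_{e,f}T_{ef}^2\le\varrho^2M .$$
*Let $S$ be the permutation matrix of a uniform perfect matching. With probability at least $1-M^{-1/3}$, the spectral radius of $(S-\mathbb ES)T$ is less than one.*

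Put $g=k^{-1/2}$, $\omega=g^{-1}-g$, and
$$H=L-\frac{\lambda_c}qD=\Big(g+\frac\omega q\Big)D-A .$$
Then $\langle f,Hf\rangle=\mathcal E(f)-\lambda_c\|f\|_*^2$.

### A. Exposing random paths

Given $G$, run $n=\lceil M/r^4\rceil$ independent nonbacktracking walks of $r$ steps. Each starts along a uniform half-edge. It leaves each subsequent vertex through a uniform half-edge other than the one by which it arrived. The uniform law on half-edges is stationary, so at any given step a walk is at $x$ with probability $d_x/M\le\Delta/M$.

Call the traversed edges *exposed*. The probability of a given family of walks is the same for all matchings that contain its edges. Hence, given the walks, the matching $S$ of the remaining $M'=M(1-O(r^{-3}))$ half-edges is uniform.

A *cluster* is a connected component of the union of the walks. It is *clean* if it is a tree made of at most $r$ walks, and *dirty* otherwise. Define two diagonal matrices.

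- $\Phi_x$ is the number of exposed half-edges at $x$ if $x$ lies in a dirty cluster, and is zero otherwise.
- $W_x=\omega w$, where $w=k^{-r}/(2q+2)$, if $x$ is the start of a walk that forms a clean cluster by itself and ends at a defect. Otherwise $W_x=0$.

We shall show that, given the walks, with probability at least $1-N^{-1/3}$,
$$\langle f,Hf\rangle\ge\langle f,(\tfrac12W-2\Phi)f\rangle\quad\text{whenever }\sum_xd_xf_x=0.\tag{10}$$

### B. The matrix $T$

Divide the vertices into *pieces*. Each clean cluster is a piece, and every other vertex is a piece by itself. Thus each piece is a tree with at most $r^2+1$ vertices. Let $A_0$ and $D_0$ be the adjacency and degree matrices of this forest.

For an unexposed half-edge $e$ at vertex $x(e)$, set $(Uf)_e=f_{x(e)}$. The adjacency matrix of the exposed edges in dirty clusters is at most $\Phi$ as a quadratic form. Therefore
$$H+\Phi-W\ge K-U^{\mathsf T}(S-g)U,\tag{11}$$
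where
$$K=\Big(g+\frac\omega q\Big)D-A_0-W-gU^{\mathsf T}U$$
is block diagonal over the pieces and is determined by the walks.

We claim that $K>0$ and that $Z=\omega K^{-1}$ satisfies
$$Z_{yy}\le1\quad\text{for all }y.\tag{12}$$
On a piece, let $\Gamma_{xy}=g^{\operatorname{dist}(x,y)}$, with distance measured in the piece. This is the covariance matrix of a Gaussian Markov chain on the tree. Direct multiplication gives $\Gamma^{-1}=1+(gD_0-A_0)/\omega$, so $\Gamma>0$. Since $U^{\mathsf T}U\le D-D_0$,
$$K/\omega\ge\Gamma^{-1}+(D/q-1)-W/\omega .$$
This proves the claim on pieces where $W=0$.

Any other piece is a path of length $r$ from a vertex $x$ to a defect $u$. With $\delta_x$ denoting a coordinate vector,
$$K/\omega\ge\widetilde\Gamma^{-1}-w\delta_x\delta_x^{\mathsf T},\qquad\widetilde\Gamma=\Big(\Gamma^{-1}+\frac{\delta_u\delta_u^{\mathsf T}}q\Big)^{-1}=\Gamma-\frac{\Gamma\delta_u\delta_u^{\mathsf T}\Gamma}{q+1}.$$
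The diagonal entries of $\widetilde\Gamma$ are at most $1-k^{-r}/(q+1)=1-2w$. As $w\le1/2$, the rank-one inversion formula gives $K>0$ and
$$Z_{yy}\le\widetilde\Gamma_{yy}+\frac{w\widetilde\Gamma_{xy}^2}{1-w\widetilde\Gamma_{xx}}\le1 .$$
This proves (12).

Now set $T_{ef}=gZ_{x(e)x(f)}$ for distinct unexposed half-edges, and $T_{ee}=0$. The blocks of $T$ have size at most $\Delta(r^2+1)\le\ln M'$. By (12) and positivity, $|T_{ef}|\le g$.

At a vertex of degree $d$ that no walk visits, $Z=q/d$. The corresponding rows of $T$ have squared norm $(d-1)q^2/(kd^2)$. This equals $1$ for $d=q$. For $d>q$ it is at most $\sigma=q^3/[k(q+1)^2]<1$. The other $O(rn)$ rows have squared norm $O(r^2)$. By (1),
$$\frac1{M'}\sum_{e,f}T_{ef}^2\le1-\kappa(1-\sigma)+O(1/r).$$
For large $r$, Lemma 7 therefore applies with a fixed $\varrho<1$. Its failure probability is at most $N^{-1/3}$, since $M'\ge N$.

### C. Proof of inequality (10)

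We pass from the spectral radius to positivity by an Ihara–Bass argument, as in Ref. [17]. Write $n_+$ for the number of positive eigenvalues, and let $\epsilon=1/(M'-1)$.

The matrix $S-\mathbb ES$ annihilates the constant vector $\mathbf 1$ and equals $S+\epsilon$ on $\mathbf 1^\perp$. Let $T^\perp$ be the compression of $T$ to $\mathbf 1^\perp$. Then $(S+\epsilon)T^\perp$ has the same nonzero eigenvalues as $(S-\mathbb ES)T$.

On the event of Lemma 7, the operator $(S+\epsilon)^{-1}-\tau T^\perp$ on $\mathbf 1^\perp$ is thus invertible for all $\tau\in[0,1]$. Its value of $n_+$ stays equal to $M'/2-1$, the value at $\tau=0$. Since $(S+\epsilon)^{-1}\le S$, we get $n_+(S-T)\ge M'/2-1$. By (12),
$$(1-g^2)\big[(S-g)^{-1}-UK^{-1}U^{\mathsf T}\big]=S+g-gUZU^{\mathsf T}\ge S-T .$$

Compute $n_+$ of the matrix
$$\begin{pmatrix}K&U^{\mathsf T}\\U&(S-g)^{-1}\end{pmatrix}$$
from each of its two Schur complements. This gives
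$$\frac{M'}2+n_+\big(K-U^{\mathsf T}(S-g)U\big)=N+n_+\big((S-g)^{-1}-UK^{-1}U^{\mathsf T}\big)\ge N+\frac{M'}2-1 .$$
By (11), $n_+(H+\Phi-W)\ge N-1$.

Let $f\ne0$ satisfy $\sum_xd_xf_x=0$. Then $\langle\mathbf 1,Hf\rangle=0$ and $\langle\mathbf 1,H\mathbf 1\rangle=-\lambda_cM/q$. Moreover $2\operatorname{tr}\Phi+\operatorname{tr}W=O(rn)<\lambda_cM/q$ for large $r$. The form $H+\Phi-W$ is negative at $\mathbf 1$ and positive somewhere on the plane spanned by $\mathbf 1$ and $f$. So it is positive at some $f+\alpha\mathbf 1$. Using $\frac12f_x^2-\alpha^2\le(f_x+\alpha)^2\le2f_x^2+2\alpha^2$, we obtain
$$0<\langle f,(H+2\Phi-\tfrac12W)f\rangle-\alpha^2\big(\lambda_cM/q-2\operatorname{tr}\Phi-\operatorname{tr}W\big).$$
This implies (10).

### D. Averaging over the paths

Put $x$ in $\mathcal B_r$ if its ball of radius $r^2$ contains a cycle, or if an $r$-step nonbacktracking walk from $x$ ends at a defect with probability less than $\kappa/2$.

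This ball has $N^{o(1)}$ vertices. Outside an event of probability $N^{-1+o(1)}$, it is a tree and its exploration agrees with a branching process with independent size-biased degrees. In that process, condition on the degrees in generations below $r$. The walk then gives each vertex of generation $r$ a weight at most $k^{-r}$, and these weights sum to one. Each such vertex is independently a defect with probability $1-p\ge\kappa$. Hoeffding's inequality yields
$$\mathbb P(x\in\mathcal B_r)\le e^{-\kappa^2k^r/2}+N^{-1+o(1)}\le e^{-ck^r}.$$

Now fix $G$ and $x\notin\mathcal B_r$. One walk meets a given set of at most $r+1$ vertices with probability at most $\zeta=(r+1)^2\Delta/M$, and $n\zeta=O(r^{-2})$. At most one walk starting at $x$ can form a cluster by itself, so
$$\mathbb P(W_x>0\mid G)\ge n\,\frac qM\,\frac\kappa2\,(1-n\zeta)\ge\kappa r^{-4}.$$

A cluster through $x$ with at most $r$ walks lies in the ball of radius $r^2$, and so is clean. If $\Phi_x>0$, then some $r$ distinct walks can be arranged in a rooted tree, in which the root walk visits $x$ and every other walk meets its parent. There are at most $4^r$ rooted plane trees on $r$ vertices. Hence
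$$\mathbb P(\Phi_x>0\mid G)\le(4n\zeta)^r\le(C/r^2)^r.$$

By Markov's inequality, with probability at least $1-N^{-1/6}$ the network $G$ is such that (10) fails with conditional probability at most $N^{-1/6}$. For such $G$, integrate (10) over the families of walks for which it holds. If $f$ vanishes on $\mathcal B_r$, the integral of the right side is at least
$$\big[c\,r^{-4}k^{-r}-N^{-1/6}-2\Delta(C/r^2)^r\big]\|f\|^2\ge r^{-5}k^{-r}\|f\|_*^2 .$$
The integral of the left side is $\langle f,Hf\rangle$ times a number in $(0,1]$. This proves Proposition 5. ∎

## VI. Spectral densities and autocorrelators

### A. Finite networks

We prove Corollary 2 on the event that (3) and (4) hold. Note that $e^z\le t/z^3$, and that an error $O(t/z^3)$ in the exponent amounts to a shift of $z$ by $O(1)$.

For the lower bound, let $R$ be the largest integer with $Ck^R\le e^z/2$, where $C$ is the constant in (3). As $e^z\le\ln N$, there are at least $Ne^{-e^z}$ indices $j\ge2$ with $\lambda_j\le\Lambda(R)$. So
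$$\bar p_N(t)-1/N\ge\exp[-t\Lambda(R)-t/z^3],$$
and (2) gives the required bound.

If $z=\ln\ln N$, the upper bound follows from $\bar p_N(t)-1/N\le e^{-t\lambda_2}$ and Theorem 1. Otherwise $e^z=t/\ln^3t$. Take $R=\lceil z/\ln k\rceil+C_2$, with $C_2$ a large integer constant. Group the eigenvalues into the intervals $(\Lambda(R+i+1),\Lambda(R+i)]$. By (2) and (4),
$$\bar p_N(t)-\frac1N\le e^{-t\Lambda(R)}\Big[1+\sum_{i\ge0}\exp\big(-ck^{R+i}+C(i+1)e^z\big)\Big]\le2e^{-t\Lambda(R)},$$
where we used $k^i\ge i+1$. ∎

### B. Infinite networks

Choose degree sequences with minimum $q$ whose empirical laws tend to $\Pi$ and whose means tend to $\bar q$. They satisfy (1) for some $\kappa$, because $p\to q\Pi(q)/\bar q\in(0,1)$. The networks converge locally to the random tree.

A walk started at a uniform vertex makes at most $tM/N$ jumps on average by time $t$. It therefore leaves the ball of radius $r$ by that time with probability at most $tM/(Nr)$, and the corresponding bound passes to the tree. It follows that $\mathbb E\bar p_N(t)\to\bar p(t)$. By the continuity theorem for Laplace transforms, the mean empirical eigenvalue distribution converges weakly to $dF$.

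Letting $N\to\infty$ in (3) and (4) gives
$$F(\Lambda(R))\ge e^{-Ck^R},\qquad F(\lambda)\le e^{-ck^R}\quad\text{for }\lambda<\Lambda(R).$$
With (2), these prove the statements about $F$ in Corollary 3. The statement about $\bar p(t)$ is the limit of Corollary 2 at fixed $t$. ∎

## VII. Summary, discussion, and conclusions

For minimum degree $q\ge3$ and under condition (1), every eigenvalue $\lambda_j$ with $2\le j\le cN$ lies where the count of regular subtrees places it, up to a bounded shift of their depth. The rest of the degree sequence, including any hubs, affects only this shift. In particular, w.h.p.
$$\lambda_2=q-2\sqrt{q-1}+\frac{\pi^2\sqrt{q-1}\,\ln^2(q-1)}{(\ln\ln N)^2}+O\big((\ln\ln N)^{-3}\big).$$

This confirms the tail of Ref. [1], in integrated form and up to the constant $d$, and sharpens its estimate of the gap. It also amends that work in two respects. Typical finite networks have no eigenvalue in $(0,\lambda_c]$. And the logarithm in the autocorrelator is $\ln(t/\ln^3t)+O(1)$ rather than $\ln t+O(1)$; the same depth is used for the lower bound in Ref. [7]. The infinite-network formula describes the approach to equilibrium up to times of order $\ln N\,(\ln\ln N)^3$, after which the gap sets the rate.

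We have not identified the bounded shift or the fluctuations of $\lambda_2$, and we make no pointwise claim about the spectral density. The cases $q\le2$ and the propagator at positive distance are not treated. Some irregularity is necessary, since Theorem 1 is false for regular graphs [10]. How small $1-p$ may be while $\lambda_2>\lambda_c$ still holds w.h.p. remains open.

## Appendix A: Proof of Lemma 7

We use the trace method with tangles removed, due to Friedman [8] and Bordenave [9]. Put
$$b=\ln M,\quad n=\lceil b^{2/5}\rceil,\quad\ell=n^2,\quad m=2n\ell,\quad\epsilon=\frac1{M-1}.$$
The matrix $\underline S=S-\mathbb ES$ has zero diagonal and off-diagonal entries $S_{ef}-\epsilon$. Let $X=\underline S(T\underline S)^{\ell-1}$. Since $(\underline ST)^\ell=XT$ and $\|T\|\le b$, it suffices to show that $\|X\|<1/b$.

An entry of $X$ is a sum over *paths* $(e_1,f_1,\dots,e_\ell,f_\ell)$. Here $e_t\ne f_t$, and $f_t,e_{t+1}$ are distinct half-edges of one block. The weight of a path is
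$$\prod_{t\le\ell}\underline S_{e_tf_t}\prod_{t<\ell}T_{f_te_{t+1}}.$$
The multigraph of a path has the visited blocks as vertices and the distinct pairs $\{e_t,f_t\}$ as edges. The path is *tangled* if this multigraph has at least two independent cycles. Write $X=X_0+X_1$, where $X_1$ collects the tangled paths. Both matrices are symmetric, by reversal of paths.

### 1. Tangled paths

The matching defines a multigraph on the blocks. Its balls of radius $\ell$ contain at most $b^{\ell+1}=M^{o(1)}$ blocks. Revealing such a ball edge by edge shows that it contains a cycle with probability at most $M^{-1+o(1)}$, and two independent cycles with probability at most $M^{-2+o(1)}$. So, with probability at least $1-M^{-1/2+o(1)}$, no ball contains two independent cycles and at most $\sqrt M$ balls contain a cycle. Work on this event.

Use $|\underline S_{ef}|\le S_{ef}+\epsilon$ and expand. Each step then either follows the matching or is a *jump* of weight $\epsilon$.

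A tangled path must contain a jump that lands within distance $\ell$ of an earlier block of the path, or at the center of a ball containing a cycle. Otherwise the segments between jumps would be disjoint, the jumps would be bridges, and only the first segment could contain a cycle. It contains at most one.

Given the past, such a jump has total weight at most $\epsilon b(\ell b^{\ell+1}+\sqrt M)$. Every other step has total weight at most $2$, and every factor $T$ at most $b$. The absolute row sums of $X_1$ are therefore at most
$$\ell(2b)^\ell\,\epsilon b\,(\ell b^{\ell+1}+\sqrt M)=M^{-1/2+o(1)}.$$
By symmetry, $\|X_1\|\le M^{-1/2+o(1)}$.

### 2. Shapes of the remaining paths

The trace of $X_0^{2n}$ is a sum over cyclic sequences of $2n$ untangled paths. The last half-edge of each path is the first half-edge of the next; call it a *junction*. The union of their multigraphs is connected. Let it have $v$ vertices, $a\le m$ edges, and $\chi=a-v+1$ independent cycles.

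Call a block *special* if it contains a junction or has degree at least three. Every other visited block is *ordinary*. It has degree two, and each visit passes between the same two distinct half-edges.

The union thus consists of $h$ chains joining $v_0=h-\chi+1$ special blocks, and the paths traverse whole chains. Counting degrees gives $2h\ge3(v_0-2n)$, so
$$h\le h_\chi:=3\chi+6n .$$

The *shape* of a sequence is its multigraph together with the $2n$ walks in it, up to isomorphism. There are at most $h_\chi m^{3h_\chi}$ multigraphs, since each chain is specified by its ends and its length.

In a connected multigraph with at most one cycle, at most two nonbacktracking walks of a given length join two given vertices. Indeed, the direction around the cycle and the length determine the number of turns. So each walk is specified by its set of chains, its endpoints, and one binary choice. The number of shapes with given $\chi$ is therefore at most
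$$h_\chi m^{3h_\chi}\big(2^{h_\chi+1}m^2\big)^{2n}=e^{O(n\chi+n^2)}.\tag{A1}$$

### 3. Expectations

Fix a shape. Let $\mu_y$ be the number of traversals of edge $y$. Let $\mathcal I$ be the set of edges with $\mu_y=1$ and both ends ordinary, and put $i=|\mathcal I|$. These edges share no half-edge with any other edge. At most $2h$ further edges have $\mu_y=1$.

Let $1/V$ be a chi-square variable with $M+1$ degrees of freedom. The probability that $j$ given disjoint pairs are matched is
$$\frac1{(M-1)(M-3)\cdots(M-2j+1)}=\mathbb EV^j .$$
For $y\notin\mathcal I$ write $(S_y-\epsilon)^{\mu_y}=\alpha_yS_y+(-\epsilon)^{\mu_y}$, where $|\alpha_y|\le1$, and expand the product. A term with overlapping pairs vanishes. A product of $j$ disjoint factors $S_y$, times the factors from $\mathcal I$, has expectation $\mathbb E[V^j(V-\epsilon)^i]$. Hence
$$\Big|\mathbb E\prod_y(S_y-\epsilon)^{\mu_y}\Big|\le\mathbb E\Big[|V-\epsilon|^i\prod_{y\notin\mathcal I}(V+\epsilon^{\mu_y})\Big].$$

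We have $\|V\|_{L^{2m}}\le1/(M-4m)$ and $\|1/V-(M-1)\|_{L^{2m}}=O(m\sqrt M)$. Since $V-\epsilon=\epsilon V(M-1-1/V)$, it follows that $\|V-\epsilon\|_{L^m}\le M^{-4/3}$ for large $M$. Hölder's inequality now gives
$$\Big|\mathbb E\prod_y(S_y-\epsilon)^{\mu_y}\Big|\le2^{2h+1}M^{-a-i/3}.\tag{A2}$$

Next we sum the absolute values of the $T$ factors over the sequences with this shape. The special blocks and the half-edges used in them can be chosen in at most $M^{v_0}b^{2h}$ ways. Each factor $T$ in these blocks is at most $\varrho$ in absolute value. An ordinary block crossed $\mu$ times contributes
$$\sum_{e,f}|T_{ef}|^\mu\le\begin{cases}M\varrho^\mu,&\mu\ge2,\\Mb\varrho,&\mu=1.\end{cases}$$
At most $i+h$ ordinary blocks are crossed once, and there are $m-2n$ factors $T$ in all. The sum is thus at most $M^vb^{3h+i}\varrho^{m-2n}$.

By (A2), one shape contributes at most $2(4b^3)^hM^{1-\chi}\varrho^{m-2n}$. Since $n^2=o(\ln M)$, estimate (A1) yields
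$$\mathbb E\operatorname{tr}X_0^{2n}\le\varrho^{m-2n}\sum_{\chi\ge0}M^{1-\chi}e^{O(n\chi+n^2)}\le M^2\varrho^{m-2n}.$$
Finally $m\ge2(\ln M)^{6/5}$, so
$$\mathbb P\big(\|X_0\|>1/(2b)\big)\le(2b)^{2n}M^2\varrho^{m-2n}\le1/M$$
for large $M$. Together with the bound on $X_1$, this proves the lemma. ∎

## Appendix B: Proof of Proposition 6

Let $1\le y\le Ne^{-s}$. For large $s$ we have $\Delta y/N\le e^{-s/2}$, and always $M\ge3N$. A given set of $y$ vertices spans at least $j$ edges with probability at most $2^{\Delta y}(\Delta y/N)^j$. To see this, choose one half-edge from each of the $j$ edges and reveal their partners in turn.

Take $j=y+i$ with $i=\lceil C_3y/s\rceil$. For a large constant $C_3$, the expected number of such sets is at most
$$(e\Delta2^\Delta)^y(\Delta y/N)^i\le(e\Delta2^\Delta)^ye^{-C_3y/4}(\Delta y/N)^{1/2}\le2^{-y}(\Delta y/N)^{1/2}.$$
Sum over $y$ and put $\eta=C_3/s$. With probability $1-O(N^{-1/2})$, every nonempty set of $y\le Ne^{-s}$ vertices spans fewer than $(1+\eta)y$ edges.

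On this event we construct $\phi$ by induction on $y=|Y|$. We remove long chains, a device familiar from the coloring of sparse graphs [18]. Degrees below refer to the multigraph induced by $Y$.

If some vertex has degree at most one, remove it and apply the induction hypothesis. Then give it the value of its neighbor, or $0$ if it has none. If some component is a cycle, give it the value $0$ and apply the induction hypothesis to the rest.

Otherwise the multigraph is a subdivision of one with minimum degree at least three. Let the latter have $v'$ vertices and $e'$ edges. Then $e'/3\le e'-v'<\eta y$. Since $Y$ spans at least $y$ edges, it contains a chain of length greater than $1/(3\eta)$ whose interior vertices have degree two.

Remove these interior vertices and apply the induction hypothesis. Divide the chain into three nearly equal parts. Interpolate $\phi$ linearly from its value at one end to $0$, then to $\pi/2$, and then to its value at the other end. The increments are $O(\eta)=O(1/s)$. Each of the sets $\{\phi>0\}$ and $\{\phi<\pi/2\}$ omits an interior vertex of the chain. Restoring the chain therefore creates no cycle in either set and joins no two of its components. Both remain pseudoforests. ∎
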